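# Least-Squares Estimation in Calderón's Problem Can Fail to Converge, Even Weakly, with Exact Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conductivity on a square, or a potential on a cube of dimension at least three, is estimated by minimizing a Hilbert–Schmidt norm of the boundary residual over piecewise constant functions with values in $[\alpha,\beta]\subset(0,\infty)$. The data are exact. For any admissible system of boundary inputs, we construct one nested sequence of graded meshes, of width tending to zero, on which the minimizers fail to converge for *every* nonconstant Hölder continuous coefficient obeying the bounds. Asymptotically, they take only the values $\alpha$ and $\beta$. For conductivities, no subsequence converges even weakly to the true coefficient. These meshes are not quasi-uniform. On any dyadic meshes of width tending to zero, uniform ones included, the same failure occurs along a subsequence for each nonconstant continuous conductivity with values in $(\alpha,\beta)$, provided the inputs are generic in the sense of Baire.

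**Key Words.** Ill-posed problems, least-squares estimation, coefficient identification, Calderón's problem, homogenization, nonconvergence.

## 1. Introduction

An unknown coefficient $x$ in a differential equation is commonly estimated from an observation $b=f(x^*)$ by choosing a finite parametrization and minimizing the residual. Seidman (Ref. 19) showed that, for compact linear $f$, the estimates may diverge although $b$ is exact. He also observed that bounded estimates converge weakly to $x^*$. His counterexamples use an operator or a basis built for the purpose. He left open what happens for natural parametrizations, and for the nonlinear identification problems which motivated the question.

We consider two standard problems of that kind on $\Omega=(0,1)^d$:

$$\text{(C)}\quad \operatorname{div}(x\nabla u)=0,\quad d=2;\qquad\qquad \text{(P)}\quad -\Delta u+xu=0,\quad d\ge3 .$$

The first is Calderón's problem. Let $V$ be the real space $H^{1/2}(\partial\Omega)$, taken modulo constants in (C). The Dirichlet-to-Neumann map is the self-adjoint operator $\Lambda_x$ on $V$ for which $\langle\Lambda_xg,g\rangle$ is the least value of $\int x\nabla u\cdot\nabla u$, respectively $\int(|\nabla u|^2+xu^2)$, among functions with trace $g$. In (C), we norm $V$ so that $\Lambda_1=I$.

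One applies boundary inputs $g_1,g_2,\dots$, regarded as the columns of an operator $W:\ell^2\to V$, and records

$$f(x):=W^*\Lambda_xW=\big(\langle\Lambda_xg_i,g_j\rangle\big)_{i,j}. \tag{1}$$

Call $W$ *admissible* if it is injective, has dense range, and lies in the Schatten class $\mathfrak S_4$. An example is an orthonormal basis multiplied by nonzero weights in $\ell^4$. We assume $W$ admissible. Then $f$ takes values in the Hilbert space $\mathfrak Y$ of symmetric Hilbert–Schmidt matrices. It is one-to-one on bounded, uniformly positive scalar coefficients (Refs. 7, 20).

A *mesh* $\mathcal T$ is a finite partition of $\Omega$ into dyadic cubes. Its *width* is the largest side. It is *balanced* if the sides of touching cells differ by a factor of at most 2. Fix $0<\alpha<\beta$, and let $\mathfrak X(\mathcal T)$ consist of the functions which are constant on cells and have values in $[\alpha,\beta]$. The scheme under study is:

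$$\text{minimize }\ \mathcal J(x):=\tfrac12\|f(x)-b_N\|^2\ \text{ over } x\text{ in }\mathfrak X_N:=\mathfrak X(\mathcal T_N). \tag{2}$$

We write $x_N$ for a global minimizer; all statements hold for every choice of minimizers. For open $O\subset\Omega$, put

$$\Theta_O(x):=\int_O(x-\alpha)(\beta-x),\qquad \Theta:=\Theta_\Omega . \tag{3}$$

Thus, $\Theta(x_N)\to0$ means that the computed picture becomes black and white. Our principal results concern exact data, $b_N=f(x^*)$.

(i) In (C) and (P), for every admissible $W$, there is a nested sequence of balanced meshes, of width tending to zero, such that $\Theta(x_N)\to0$ for every nonconstant Hölder continuous $x^*$ with values in $[\alpha,\beta]$. No subsequence of $\{x_N\}$ converges in $L^1$. In (C), none converges weakly to $x^*$. The meshes are uniform outside sets of vanishing measure, but they are not quasi-uniform (Theorem 3.2).

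(ii) In (C), take any meshes of width tending to zero, and any nonconstant $x^*\in C(\overline\Omega)$ with $\alpha<x^*<\beta$. For a dense $G_\delta$ set of $W$ in $\mathfrak S_4$, the failure in (i) occurs along a subsequence. Indeed, any prescribed sequence in $\{\mathfrak X_N\}$ whose boundary maps converge to the true one is followed, along a subsequence, by the estimates for generic $W$ (Theorem 3.1).

In (i), a single sequence of ordinary finite element spaces fails for all these coefficients at once. In (C), even the weak convergence of the linear theory is lost. Example 3.1 adds that, with wide enough bounds and suitable meshes, the estimates can converge uniformly on an interior square to a *wrong* function.

The linear theory is surveyed by Kindermann (Ref. 12). In nonlinear problems, failures caused by discretizing the state equation are described in Refs. 8 and 17; here, the state equation is solved exactly. For (C), it is known that oscillating conductivities can nearly reproduce the data of a different conductivity. See Kohn and Vogelius (Ref. 13), whose idea of relaxation we use, Alessandrini and Cabib (Ref. 2), and Faraco, Kurylev, and Ruiz (Ref. 9). Rondi (Ref. 18) and Felisi and Rondi (Ref. 10) discuss these instabilities and prove convergence after adding a total variation penalty. The existence of bad near-solutions does not decide what (2) does with exact data, since good near-solutions compete with them. Our task is to show that minimization selects the bad ones.

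## 2. Nonconvergence with Inconsistent Data

We first enlarge the class of coefficients. In (C), let $x$ be a symmetric matrix field with eigenvalues $0<\lambda_1\le\lambda_2$. In (P), keep $x$ scalar and positive, and put $\lambda_1=\lambda_2=x$. Let $\mathfrak R$ be the set of measurable $x$ with

$$\lambda_2+\alpha\beta/\lambda_1\le\alpha+\beta\quad\text{a.e.} \tag{4}$$

This implies $\alpha\le\lambda_1\le\lambda_2\le\beta$, and is equivalent to it for scalars. Give $\mathfrak R$ the topology of $H$-convergence in (C), and the weak-star topology in (P). The following facts are elementary in (P). In (C), they are classical results of Spagnolo, Murat and Tartar, and Lurie and Cherkaev (Ref. 4, Chapters 1 and 2; Ref. 15).

- **(H1)** $\mathfrak R$ is compact and metrizable, and $x\mapsto\Lambda_x$ is continuous for the weak operator topology. Since $W\in\mathfrak S_4$, it follows that $f:\mathfrak R\to\mathfrak Y$ is continuous.
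- **(H2)** Limits are local. Two convergent sequences which eventually agree on an open set have the same limit there. If a convergent sequence also converges a.e. on an open set, the two limits agree there.
- **(H3)** The scalar functions with values in $\{\alpha,\beta\}$ are dense in $\mathfrak R$.
- **(H4)** If scalars $x_n$ tend to $x$ in $\mathfrak R$, then weak limits of $x_n$ and of $1/x_n$ are at least $\lambda_2$ and $1/\lambda_1$, respectively.

**Theorem 2.1.** Let $\{\mathcal T_N\}$ be nested, and let $\mathfrak X_\infty$ be the closure of $\bigcup_N\mathfrak X_N$ in $\mathfrak R$. Let $O\subset\Omega$ be open, with boundary of measure zero. Suppose that the largest side of a cell of $\mathcal T_N$ meeting $O$ tends to zero.

(a) If $x'\in\mathfrak R$ agrees outside $O$ with a member of $\mathfrak X_\infty$, then $x'\in\mathfrak X_\infty$.

(b) If $b_N\to b\notin f(\mathfrak X_\infty)$, then $\Theta_O(x_N)\to0$.

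First-order conditions do not suffice for (b), because a nonzero residual can be orthogonal to the range of $f'$. We use the second variation, and must do so at a merely measurable coefficient. Three lemmas prepare this.

Fix a bounded, uniformly positive coefficient $x$. A *field* on a connected open set is a square-integrable function of the form $\nabla u$ in (C), or $u$ in (P), where $u$ is a weak solution there. The fields form a closed subspace of $L^2$. *Harmonic fields* are defined likewise from $\Delta u=0$. Let $Tg$ be the field on $\Omega$ with boundary value $g$. The operator $T$ is bounded and injective on $V$.

**Lemma 2.1.** Let $B_s\subset\Omega$ be the balls of radius $s$ about a fixed point.

(a) A nonzero field $e$ on $\Omega$ is nonzero a.e., and $\|e\|_{L^2(B_s)}\ge s^n$ for some $n$ and all small $s$.

(b) For $0<\theta<1$, restriction of fields from $B_s$ to $B_{\theta s}$ has $j$th singular value at most $C_\theta/j$, with $C_\theta$ independent of $s$.

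(c) For each $n$, there is $q$ such that the $q$th singular value of $1_{B_s}T$ is $O(s^n)$ as $s=2^{-k}\to0$.

*Proof.* (a) In (C), let $e=\nabla u$, and let $v$ be the stream function. Then $u+iv$ is quasiregular, so it is a nonconstant holomorphic function of a quasiconformal map (Ref. 5). Its Jacobian is nonzero a.e. The inverse of the quasiconformal map is locally Hölder, so the oscillation of $u+iv$ on $B_{s/2}$ is at least a power of $s$. By interior estimates and $|\nabla v|\le C|e|$, that oscillation is at most $C\|e\|_{L^2(B_s)}$.

In (P), one has $0<\|u\|_{L^2(B_{2s})}\le C\|u\|_{L^2(B_s)}$ for small $s$, with $C$ depending on $u$ and the center (Ref. 11). This gives the lower bound. With local boundedness, it also bounds $\sup_{B_s}u^2$ by a constant times the mean of $u^2$ on $B_s$. Hence, the zero set has no density point.

(b) Caccioppoli's inequality factors the restriction through the scaled embedding of $H^1$ in $L^2$ on a ball. Its singular values are therefore $O(j^{-1/d})$. Compose $d$ such restrictions, using intermediate radii.

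(c) We use a determinant argument in the manner of Li (Ref. 14). The product of the first $q$ singular values is the norm of the $q$th exterior power, and so is submultiplicative. By (b), each halving of the radius contributes a factor of at most $C^q/q!$. Choose $q$ with $C/(q!)^{1/q}\le2^{-n}$. ∎

Let $G$ be the standard fundamental solution of $-\Delta$ on $\mathbb R^d$. Put $\Gamma_0=-\nabla^2G$ and $\nu=0$ in (C), and $\Gamma_0=G$ and $\nu=2$ in (P). The distribution $\Gamma_0$ is homogeneous of degree $\nu-d$. Kernels below are matrix-valued in (C) and scalar in (P), and a colon denotes the entrywise inner product.

**Lemma 2.2.** Let $K\ne0$ be real analytic on $B_1\times B_1$. Suppose that $K(y,z)=K(z,y)^{\mathsf T}$, that the rows of $K(y,\cdot)$ are harmonic fields, and that $\operatorname{tr}K(y,y)=0$. Then

$$\mathcal Q(\varphi):=\iint\varphi(y)\varphi(z)\,\Gamma_0(z-y):K(y,z)\,dy\,dz$$

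is positive definite on subspaces of $C_c^\infty(B_1)$ of every finite dimension.

*Proof.* Let $m\ge0$ be the least degree occurring in the Taylor series of $\zeta\mapsto K(y,y+\zeta)$, as $y$ varies. Let it occur at $y_1$. As $t\to0$,

$$t^{-m}K(y_1+ty,\,y_1+tz)\to K_0(z-y)$$

locally with all derivatives, where $K_0\ne0$ is a homogeneous polynomial of degree $m$ and $K_0(\zeta)=K_0(-\zeta)^{\mathsf T}$.

In (P), $p:=K_0$ is harmonic and even, and $m>0$ by the trace condition. Here, $\Gamma_0:K_0=pG$.

In (C), the rows and columns of $K_0$ are gradients. Thus, $\partial_k(K_0)_{ij}$ is symmetric in all three indices, and $K_0-K_0^{\mathsf T}$ is constant. It vanishes, by homogeneity if $m>0$ and by symmetry if $m=0$. Hence, $K_0=\nabla^2p$, with $p$ even and homogeneous of degree $m+2$. The rows are divergence-free, so $\Delta p$ is constant. It vanishes, by homogeneity if $m>0$ and by the trace condition if $m=0$. Since $p$ and $\nabla p$ vanish at the origin, the product rule gives

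$$\Gamma_0:K_0=-\tfrac14\Delta^2(pG).$$

In both cases, $p$ is a nonzero homogeneous harmonic polynomial of even degree $l\ge2$. Hobson's formula $p(\partial)F(|\xi|^2)=2^lF^{(l)}(|\xi|^2)\,p(\xi)$ yields

$$p(\partial)|\xi|^{-2}=(-2)^l\,l!\,p(\xi)\,|\xi|^{-2l-2}.$$

Away from the origin, the Fourier transform of $\Gamma_0:K_0$ is therefore a nonzero real multiple of $p(\xi)$ times a power of $|\xi|$. As $p$ has mean zero on spheres, this transform is positive on a nonempty, open, symmetric cone.

Let $\mathcal Q_0$ be the form with $K_0(z-y)$ in place of $K$. It is positive definite on the real Schwartz functions whose transforms have compact support in that cone. By density, it is positive definite on subspaces of $C_c^\infty(\mathbb R^d)$ of every finite dimension. On the unit sphere of such a subspace, uniformly,

$$t^{-d-\nu-m}\,\mathcal Q\big(\varphi((\cdot-y_1)/t)\big)\to\mathcal Q_0(\varphi).$$

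Take $t$ small. ∎

The next proof compares an infinite index with finitely many linear constraints. This device is familiar from singular optimal control (Ref. 1, Chapter 20).

**Lemma 2.3.** Let $x\in\mathfrak R$ and $b\in\mathfrak Y$, with $f(x)\neq b$. Let $E\subset\Omega$ have positive measure. There is a bounded scalar $\varphi$, vanishing outside $E$, such that $t=0$ is not a local minimizer of $\|f((1+t\varphi)x)-b\|$.

*Proof.* Put $r=f(x)-b$ and $K=TWrW^*T^*$. This operator is self-adjoint and of trace class. It is nonzero, since $TW$ is injective. Write

$$K=\sum_j\kappa_j\,e_j\otimes e_j,$$

with $\kappa_j\neq0$ and orthonormal fields $e_j$. We identify $K$ with its kernel.

In (C), let $\Gamma v=\nabla w$, where $\operatorname{div}(x\nabla w)=\operatorname{div}v$. In (P), let $\Gamma v=w$, where $(-\Delta+x)w=v$. In both cases, $w\in H_0^1(\Omega)$. Expansion of the minimal energy gives

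$$\Lambda_{x+t\delta}=\Lambda_x+t\,T^*\delta T-t^2\,T^*\delta\Gamma\delta T+O(t^3).$$

Suppose the lemma false. Then every $\delta=\varphi x$, with $\varphi\in L^\infty(E)$, satisfies

$$\operatorname{tr}(\delta K)=0,\qquad \operatorname{tr}(\delta\Gamma\delta K)\le\tfrac12\|W^*T^*\delta TW\|^2. \tag{5}$$

*Step 1: A point and a sequence of scales.* For a.e. $y$, the rows of $K(y,\cdot)$ are fields, and they are not all zero because $e_1(y)\ne0$. By Lemma 2.1(a), there are $n$ and a set $E'\subset E$ of positive measure such that

$$\|K(y,\cdot)\|_{L^2(B(y,s))}\ge s^n\qquad(y\in E',\ s\le1/n).$$

Choose a density point of $E'$ which is a Lebesgue point of $x$. After a volume-preserving affine change of variables, this point is $0$ and $x(0)$ is a scalar $c>0$. Such a change preserves the boundary energies and the form of the perturbations. Integrating over $y$ and increasing $n$, we obtain

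$$\mu(s):=\|K\|_{L^2(B_s\times B_s)}\ge s^n\quad\text{for small }s. \tag{6}$$

Consequently, $\mu(2s)\le2^{n+1}\mu(s)$ along a sequence of dyadic $s\to0$. From now on, $s$ runs through this sequence.

*Step 2: The limiting kernel.* The kernels

$$K_s(y,z):=s^dK(sy,sz)/\mu(s)$$

have $L^2$ norm 1 on $B_1\times B_1$, and bounded norm on $B_2\times B_2$. Apply Lemma 2.1(b) on both sides. On $B_{3/2}$, this gives a spectral expansion

$$K_s=\sum_j\kappa_{s,j}\,e_{s,j}\otimes e_{s,j},\qquad|\kappa_{s,j}|\le Cj^{-2},$$

where the $e_{s,j}$ are rescaled fields of norm at most 1. Along a subsequence, each $\kappa_{s,j}$ converges, and each $e_{s,j}$ converges weakly to a harmonic field.

The convergence of the fields is strong on $B_1$. In (P), use Caccioppoli's inequality and Rellich's theorem. In (C), write $e_{s,j}=\nabla u_s$, with $u_s\rightharpoonup u$ in $H^1$. Test the equation with $\chi^2(u_s-u)$, where $\chi$ is a cutoff, and use that $x(s\,\cdot)\to c$ boundedly in measure.

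Thus, $K_s\to K_\infty$ in trace norm on $B_1$. The limit is nonzero. It is harmonic in $(y,z)$, hence analytic, and its rows are harmonic fields.

*Step 3: The limiting variations.* For $\varphi\in C_c^\infty(B_1)$, let $\delta_s=\varphi(\cdot/s)\,1_E\,x$. After dilation, multiplication by $\delta_s$ tends strongly to multiplication by $c\varphi$.

The dilates of $s^{-\nu}\Gamma$ are bounded on $L^2(B_1)$, and tend weakly to a positive multiple of convolution with $\Gamma_0$. Indeed, the dilated solutions, extended by zero, have gradients bounded in $L^2(\mathbb R^d)$; in (P), this uses Sobolev's inequality and $d\ge3$. Each weak limit is the unique finite-energy solution of the constant-coefficient equation.

It follows that, for some $c'>0$,

$$\frac{\operatorname{tr}(\delta_sK)}{\mu(s)}\to c\int\varphi(y)\operatorname{tr}K_\infty(y,y)\,dy,\qquad \frac{\operatorname{tr}(\delta_s\Gamma\delta_sK)}{s^\nu\mu(s)}\to c'\mathcal Q(\varphi), \tag{7}$$

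where $\mathcal Q$ is formed with $K_\infty$. By (5), $\operatorname{tr}K_\infty(y,y)=0$, so Lemma 2.2 applies.

*Step 4: The contradiction.* By Lemma 2.1(c), write $1_{B_s}T=T_s'+T_s''$, with $\operatorname{rank}T_s'<q$ and $\|T_s''\|=O(s^{n+2})$. Here, $q$ is independent of $s$. Fix a space of dimension $q^2+1$ on which $\mathcal Q$ is positive definite. For each $s$, it contains a unit vector $\varphi$ with $(T_s')^*\delta_sT_s'=0$, since this imposes at most $q^2$ linear conditions.

For that choice, the right side of the inequality in (5) is $O(s^{2n+4})$. The convergence in (7) is uniform on the unit sphere of our finite-dimensional space. By (6), the left side is therefore at least a positive multiple of $s^{n+2}$. This is impossible. ∎

*Proof of Theorem 2.1.* (a) Let $x'$ agree outside $O$ with $x\in\mathfrak X_\infty$, and take $v_N\in\mathfrak X_N$ tending to $x$. Let $\chi$ have values in $\{\alpha,\beta\}$. On each cell contained in $O$, replace $v_N$ by the mean of $\chi$. By (H1) and (H2), the new sequence tends to the coefficient equal to $\chi$ on $O$ and to $x$ elsewhere. Now let $\chi\to x'$, using (H3) and (H2).

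(b) Pass to a subsequence with $x_N\to x$ in $\mathfrak R$. By nestedness and continuity, $x$ minimizes $\|f(\cdot)-b\|$ over $\mathfrak X_\infty$, and the minimum is positive.

Suppose that (4) is strict on a subset of $O$ of positive measure. It then holds with a uniform margin on some $E\subset O$ of positive measure. By (a), $(1+t\varphi)x\in\mathfrak X_\infty$ for $\varphi\in L^\infty(E)$ and small $|t|$. This contradicts Lemma 2.3.

Thus, equality holds in (4) a.e. on $O$, and (H4) gives

$$\limsup\int_O\frac{(x_N-\alpha)(\beta-x_N)}{x_N}=\limsup\int_O\Big(\alpha+\beta-x_N-\frac{\alpha\beta}{x_N}\Big)\le0 .$$

Every subsequence contains a further subsequence of this kind, which proves (b). ∎

Take any nested meshes of width tending to zero, and $O=\Omega$. The set $f(\mathfrak R)$ is compact, hence nowhere dense in $\mathfrak Y$, and $\Theta(x_N)\to0$ for every fixed $b$ outside it. Choose such data $b^{(k)}\to f(x^*)$, and let $k$ increase slowly enough with $N$. One obtains $b_N\to f(x^*)$ with $\Theta(x_N)\to0$. This is a nonlinear counterpart of the perturbation result in Ref. 19.

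## 3. Nonconvergence with Exact Data

Henceforth, $x^*$ is scalar, $\alpha\le x^*\le\beta$, and $b_N=f(x^*)$.

In (C), we use the theorem of Astala, Lassas, and Päivärinta (Ref. 6, Theorem 1). For a bounded, uniformly positive matrix field $x$, one has $\Lambda_x=\Lambda_{x^*}$ if and only if

$$D\Phi\,x\,D\Phi^{\mathsf T}=(\det D\Phi)\,(x^*\circ\Phi)\,I\quad\text{a.e.} \tag{8}$$

for a quasiconformal homeomorphism $\Phi$ of $\Omega$ which is the identity on $\partial\Omega$. On an open set where $x$ is scalar, taking determinants gives $x=x^*\circ\Phi$. Then (8) and Weyl's lemma show that $\Phi$ is holomorphic there.

**Lemma 3.1.** Suppose that the widths tend to zero, $\Theta(x^*)>0$, and $\Theta(x_N)\to0$. Then $f(x_N)\to f(x^*)$, but no subsequence of $\{x_N\}$ converges in $L^1$. In (P), $x_N\rightharpoonup x^*$ and $\|x_N-x^*\|_{L^2}^2\to\Theta(x^*)$. In (C), no subsequence converges weakly to $x^*$.

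*Proof.* The cell averages of $x^*$ compete in (2), so $f(x_N)\to f(x^*)$. Hence, $\Lambda_{x_N}\to\Lambda_{x^*}$ weakly. An $L^1$ limit would equal $x^*$ by uniqueness, contrary to $\Theta(x^*)>0$.

In (P), compactness and uniqueness give weak convergence. Then

$$\Theta(x_N)=\Theta(x^*)-\|x_N-x^*\|_{L^2}^2+o(1).$$

In (C), suppose that $x_N\rightharpoonup x^*$ along a subsequence. For $i=1,2$, let $u^i$ and $u_N^i$ be the solutions for $x^*$ and $x_N$ whose boundary value is the coordinate $y_i$. Then

$$\int x_N|\nabla(u^i-u_N^i)|^2=\int x_N|\nabla u^i|^2-\langle\Lambda_{x_N}y_i,y_i\rangle\to0 .$$

The vectors $(x_N-x^*)\nabla u^i$ tend weakly to zero in $L^2$. Their divergences equal $\operatorname{div}(x_N\nabla(u^i-u_N^i))$, and so tend to zero in $H^{-1}$. Rotate one of the two vectors through a right angle, and apply the div-curl lemma (Ref. 16). This gives

$$(x_N-x^*)^2\det(\nabla u^1,\nabla u^2)\to0$$

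in distributions. The boundary map is an orientation-preserving homeomorphism onto a convex curve, so the determinant is positive a.e., by the theorem of Alessandrini and Nesi (Ref. 3). Thus, $x_N\to x^*$ in measure, and hence in $L^1$. This has been excluded. ∎

We first prescribe the meshes and vary the inputs. Put $y^*=(\tfrac12,0)$.

**Theorem 3.1.** Consider (C), with any meshes of width tending to zero. Suppose that $x^*$ belongs to no $\mathfrak X_N$, and is continuous at $y^*$ with $\alpha<x^*(y^*)<\beta$. Let $\tilde x_N\in\mathfrak X_N$ be any sequence with $\Lambda_{\tilde x_N}\to\Lambda_{x^*}$ weakly. Then, for a dense $G_\delta$ set of $W$ in $\mathfrak S_4$,

$$\liminf_{N\to\infty}\|x_N-\tilde x_N\|_{L^1}=0. \tag{9}$$

Moreover, for a dense $G_\delta$ set of $W$, every $x\in\mathfrak R$ satisfying (8) is the limit in $\mathfrak R$ of a subsequence along which $\Theta(x_N)\to0$. Such a subsequence does not converge weakly to $x^*$.

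*Proof.* For large $N$, exactly two cells touch $y^*$. Write $x_-$ and $x_+$ for the values of $x\in\mathfrak X_N$ on the left and right ones, and put $x^*_\pm=c:=x^*(y^*)$. These cells shrink to $y^*$. By (H1) and (H2), we may therefore alter $\tilde x_N$ so that its two values are $\alpha$ and $\beta$.

Let $\mathcal W_{N,\varepsilon}$ be the set of $W\in\mathfrak S_4$ for which all minimizers in (2) satisfy $\|x_N-\tilde x_N\|_\infty<\varepsilon$. It is open, since $\mathfrak X_N$ is compact. The admissible operators form a dense $G_\delta$, because density of the ranges of $W$ and $W^*$ amounts to countably many open dense conditions. By Baire's theorem, (9) will follow from

$$\operatorname{dist}(W_0,\mathcal W_{N,\varepsilon})\to0\qquad(N\to\infty) \tag{10}$$

for each admissible $W_0$ and each $\varepsilon>0$. Fix $N$, and write $\tilde x=\tilde x_N$ and $L_x=\Lambda_x-\Lambda_{x^*}$.

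*Step 1: Concentrated inputs.* Take an odd $\psi\in C_c^\infty(\mathbb R\setminus\{0\})$ whose harmonic extension to the half-plane has energy 1. On the bottom side of $\Omega$, with $\sigma=y_1-\frac12$, set

$$\psi_t^1=\psi\big((\sigma+t)/t^2\big),\qquad\psi_t^2=\psi\big((\sigma-t)/t^2\big),\qquad\psi_t^3=\psi(\sigma/t),$$

and extend by zero. These functions tend weakly to zero in $V$ as $t\to0$. For $x\in\mathfrak X_N$, and for $x=x^*$, we claim that $\langle\Lambda_x\psi^i_t,\psi^i_t\rangle\to\omega_i(x)$, where

$$\omega_1=x_-,\qquad\omega_2=x_+,\qquad\omega_3=\frac{x_-+x_+}{2}-\theta\,\frac{(x_+-x_-)^2}{x_-+x_+}, \tag{11}$$

and $\theta>0$ depends only on $\psi$.

Energy is invariant under dilation in the plane. Each limit is therefore the minimal half-plane energy for the dilated limit of $x$. The upper bound uses extensions of bounded support, and the lower bound uses weak lower semicontinuity. This gives $\omega_1$ and $\omega_2$.

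For $\omega_3$, reflect the left quadrant onto the right one, obtaining two functions $u_-,u_+$. Put $v=(x_-u_-+x_+u_+)/(x_-+x_+)$ and $w=u_+-u_-$. The energy is

$$(x_-+x_+)\int|\nabla v|^2+\frac{x_-x_+}{x_-+x_+}\int|\nabla w|^2 .$$

On the vertical side, $w$ vanishes and $v$ is free. On the horizontal side, $w=2\psi$ and $v=\psi\,(x_+-x_-)/(x_-+x_+)$. The least quadrant energy for data $\psi$ is $\frac12$ with zero vertical values; call it $\frac12-\theta$ with free ones. If $\theta=0$, the first minimizer would have zero Cauchy data on the vertical side, and would vanish. Thus, $\theta>0$, and (11) follows.

*Step 2: Attainable residuals.* Put $\tau(x)=\omega(x)-\omega(x^*)\in\mathbb R^3$. For positive semidefinite $A_1,A_2,A_3\in\mathfrak Y$, define

$$M(x):=W_0^*L_xW_0+\sum_i\tau_i(x)A_i .$$

We claim that $M$ is a uniform limit on $\mathfrak X_N$ of true residuals $W^*L_xW$, with

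$$\|W-W_0\|_{\mathfrak S_4}\le2\sum_i\|A_i\|^{1/2}. \tag{12}$$

By truncation, assume that the $A_i$ are $k\times k$ matrices. Let $\Psi_i:\mathbb R^k\to V$ have columns $\psi_t^i$, using $3k$ values of $t$ in all, each much smaller than the last. The operators $\Lambda_x$, $x\in\mathfrak X_N\cup\{x^*,1\}$, form a norm-compact set, and $W_0$ is compact. By Step 1 and weak convergence, we can therefore arrange that

$$\Psi_i^*L_x\Psi_j\to\delta_{ij}\tau_i(x)I,\qquad W_0^*L_x\Psi_i\to0,\qquad\|\Psi_i\|\to1,$$

uniformly in $x$. Then $W=W_0+\sum_i\Psi_iA_i^{1/2}$ proves the claim.

*Step 3: A residual vanishing only at $\tilde x$.* Split $S:=W_0^*L_{\tilde x}W_0$ into positive and negative parts, $S=S^+-S^-$. Set

$$A_1^0=S^+/(c-\alpha),\qquad A_2^0=S^-/(\beta-c),\qquad A_3^0=0,$$

so that $\sum_i\tau_i(\tilde x)A_i^0=-S$. Let $M^0$ be the corresponding function $M$.

The linear span of $M^0(\mathfrak X_N)$ is $\sigma$-compact, so it has infinite codimension in $\mathfrak Y$. Choose arbitrarily small positive semidefinite $Z,Z'$ which are independent modulo that span. Since $\tau(\tilde x)$ has entries of both signs, its orthogonal complement has a basis $a,a'$ of vectors with positive entries. Take $A_i=A_i^0+a_iZ+a_i'Z'$. Then

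$$M(x)=M^0(x)+(a\cdot\tau(x))Z+(a'\cdot\tau(x))Z',\qquad M(\tilde x)=0 .$$

Suppose that $M(x)=0$. Then $M^0(x)=0$ and $\tau(x)=\lambda\tau(\tilde x)$ for some real $\lambda$. The first two components give $x_-=c+\lambda(\alpha-c)$ and $x_+=c+\lambda(\beta-c)$. The third then gives

$$\frac{\lambda^2}{2c+\lambda(\alpha+\beta-2c)}=\frac{\lambda}{\alpha+\beta},$$

so $\lambda$ is 0 or 1. Now $M^0(x)=0$ reads $W_0^*L_xW_0=\lambda S$. By uniqueness, $\lambda=0$ gives $x=x^*$, which is excluded, and $\lambda=1$ gives $x=\tilde x$.

Thus, $\tilde x$ is the only zero of $M$ on the compact set $\mathfrak X_N$. Step 2 supplies $W\in\mathcal W_{N,\varepsilon}$ satisfying (12). Since $S\to0$ as $N\to\infty$, this proves (10), and hence (9).

Finally, choose a countable dense subset of the solutions of (8) in $\mathfrak R$. By (H3) and cell averaging, each member is the limit of a sequence $\tilde x_N\in\mathfrak X_N$ with $\Theta(\tilde x_N)\to0$. Intersect the corresponding $G_\delta$ sets. The proof gave uniform closeness to the altered $\tilde x_N$ along a subsequence, and this preserves limits in $\mathfrak R$. A diagonal selection and Lemma 3.1 give the remaining assertions. ∎

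We now prescribe the inputs and choose the meshes. Let $h\le H<1$ be powers of 2, and let $D$ be a nonempty union of closed dyadic cubes of side $H$. Using distances in the maximum norm, put

$$\rho(y):=\max\{h,\ H-\tfrac12\operatorname{dist}(y,D)\},\qquad O:=\{y\in\Omega:\operatorname{dist}(y,D)>3H\}.$$

Starting from $\Omega$, subdivide each dyadic cube as long as its side exceeds the maximum of $\rho$ on its closure. Call the result $\mathcal T(D,H,h)$.

All sides lie in $[h,H]$. The cubes of $D$ are cells, and the cells meeting $O$ have side $h$. A cell whose closure contains $y$ has side in $(\rho(y)/2,\,2\rho(y)]$, so the mesh is balanced. Decreasing $\rho$ refines the mesh.

**Theorem 3.2.** Consider (C) or (P), with any admissible $W$. There is a nested sequence of balanced meshes, of width tending to zero and uniform outside sets of measure tending to zero, with the following property. For every nonconstant Hölder continuous $x^*:\overline\Omega\to[\alpha,\beta]$, the estimates from exact data satisfy $\Theta(x_N)\to0$. All the conclusions of Lemma 3.1 therefore hold.

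*Proof.* First fix $D$ and $H$, where $D$ has connected interior and contains the corner cube $[0,H]^d$. Let $\mathcal K\subset C(\overline\Omega)$ be a compact set of functions with values in $[\alpha,\beta]$, none of them constant on $D$. Write $x_h$ for an estimate on $\mathcal T(D,H,h)$. We claim that

$$\Theta_O(x_h)\to0\quad\text{as }h\to0,\ \text{ uniformly for }x^*\in\mathcal K. \tag{13}$$

Let $\mathfrak X_\infty$ be the limit class of these meshes. By (H2), its members are scalar constants on each cube of $D$. Suppose that $f(x)=f(x^*)$ for some $x\in\mathfrak X_\infty$ and $x^*\in\mathcal K$. In (P), uniqueness gives $x=x^*$. In (C), the map $\Phi$ of (8) is holomorphic in the interior of $D$. It extends continuously as the identity to a boundary segment of the corner cube. By reflection and connectedness, it is the identity on $D$, so again $x=x^*$ there.

In either case, the continuous function $x^*$ is constant on each cube of $D$, and hence on $D$. This is excluded. Thus, $f(\mathcal K)$ misses $f(\mathfrak X_\infty)$. If (13) failed, it would fail along some $h_n\downarrow0$ and $x_n^*\to x^*\in\mathcal K$. That contradicts Theorem 2.1(b), with $b_n=f(x_n^*)$.

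Now let $\mathcal K_N$ be the set of $x:\overline\Omega\to[\alpha,\beta]$ with

$$|x(y)-x(z)|\le N|y-z|^{1/N},\qquad\operatorname{osc}x\ge1/N. \tag{14}$$

It is compact. Each $x^*$ in the theorem belongs to $\mathcal K_N$ for all large $N$.

Put $h_0=1$ and proceed recursively. Take a dyadic grid of spacing $l_N$, where $2Nl_N^{1/N}<1/N$. Let $D_N$ be the union of the closed dyadic cubes of side $H_N$ which meet the one-dimensional edges of this grid. Choose $H_N\le h_{N-1}/2$ so small that the corresponding set $O_N$ has $|\Omega\setminus O_N|\le1/N$.

The set $D_N$ has connected interior, contains the corner cube, and comes within $l_N$ of every point. By (14), no member of $\mathcal K_N$ is constant on $D_N$. Using (13), choose $h_N\le H_N/N$ so that all estimates on $\mathcal T_N:=\mathcal T(D_N,H_N,h_N)$ have $\Theta_{O_N}\le1/N$ when $x^*\in\mathcal K_N$. The meshes are nested, since $H_N\le h_{N-1}$. For large $N$,

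$$\Theta(x_N)\le\big(1+(\beta-\alpha)^2\big)/N .$$

Finally, $\Theta(x^*)>0$, because $x^*$ is continuous and nonconstant. ∎

The construction has two useful variants.

First, one coarse corner is enough for a large class of coefficients. Use $D=[0,2^{-j}]^d$ and $H=2^{-j}$. In (14), replace $N$ by $j$, and the last condition by $\operatorname{osc}_Dx\ge2^{-j^2}$. Take $h=2^{-N}$, and let $j=j(N)$ increase to infinity slowly enough for (13) to apply. These meshes are nested, and they coincide with the uniform mesh of width $2^{-N}$ outside a corner cube which shrinks to a point. Yet $\Theta(x_N)\to0$ for every Hölder continuous $x^*$ whose oscillation on $[0,s]^d$ is at least some power of $s$ for small $s$. This includes every nonconstant $x^*$ analytic on $\overline\Omega$.

Second, dropping the bounds does not help. At stage $N$, impose (13) also for the bounds $(1/k,k)$, $2\le k\le N$. Let $x^*$ be positive, nonconstant, and Hölder continuous on $\overline\Omega$, and minimize over all positive piecewise constants. Then $\max|\log x_N|\to\infty$ along any infinite set of indices for which minimizers exist. Otherwise, a subsequence would stay in a compact subinterval of some $(1/k,k)$ containing the range of $x^*$. It would solve (2) for those bounds, with $\Theta(x_N)$ bounded away from zero.

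**Example 3.1.** Consider (C). Let $x^*\in C(\overline\Omega)$ be positive and equal to 1 near a point $y_0\in\Omega$, and suppose that no other level set has an interior point. Let $D=[2^{-k},1-2^{-k}]^2$, $k\geq2$. For instance, $x^*$ may be 1 plus a smooth radial bump supported in $D$ and strictly decreasing on its support. If $\alpha$ is small enough and $\beta$ large enough, there are nested balanced meshes of width tending to zero for which

$$x_N\to1\quad\text{uniformly on the interior of }D .$$

Thus, the bump is absent from the limiting picture on $D$.

To see this, take a smooth vector field of compact support in $\Omega$ which equals $y_0-y$ on a compact convex neighborhood $D'$ of $D\cup\{y_0\}$. Its flow at a large time is a diffeomorphism $\Phi$ which maps $D'$ by a homothety into $\{x^*=1\}$. Define $\hat x$ by (8). Then $\hat x=1$ on $D'$, and $f(\hat x)=f(x^*)$. Also, $\hat x\in\mathfrak R$ as soon as $\alpha\le\frac12\inf\lambda_1(\hat x)$ and $\beta\ge2\sup\lambda_2(\hat x)$.

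Fix $H$ so small that $\Omega\setminus O\subset D'$, and let $h\to0$ in $\mathcal T(D,H,h)$. By Theorem 2.1(a), $\hat x\in\mathfrak X_\infty$. Every limit point $x$ of the estimates therefore fits the data exactly, and satisfies (8) with some $\Phi'$.

On $D$, the function $x=x^*\circ\Phi'$ is both continuous and piecewise constant, hence constant. Its value is taken by $x^*$ on an open set, so it equals 1. The finitely many cell values on $D$ thus tend to 1. Choose $H_N\le h_{N-1}/2$, and then $h_N$ so that these values are within $1/N$ of 1.

## 4. Discussion

The estimates above are global minimizers, the data and the forward solutions are exact, and the bounds are correct. The residuals tend to zero. None of this guarantees convergence.

The proof of Theorem 3.2 identifies the cause. A coarse region leaves a small residual which no choice of the other cell values can remove. By Lemma 2.3, that residual can still be reduced wherever the constraints leave room. Minimization therefore uses up all the available room, however small the gain.

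In (P), the damage can be undone by local averaging on a scale which shrinks slowly enough, since weak convergence survives. In (C), averages over fixed regions do not all converge to those of $x^*$. What survives is that each homogenized limit is related to $x^*$ by a change of variables as in (8). Theorem 3.1 shows that, for generic inputs, every such distortion allowed by (4) actually occurs.

One natural case remains open: uniform meshes, exact data, and *prescribed* smooth inputs such as trigonometric voltages. The generic inputs of Theorem 3.1 are only known to lie in $H^{1/2}(\partial\Omega)$. The ratios $H_N/h_N$ of Theorem 3.2 come from compactness, and we have no estimate of their size. Conductivities in three or more dimensions are also not covered, since our use of (8) and of unique continuation for measurable conductivities is confined to the plane.
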